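\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dimH}{\dim_{\rm H}}

\begin{document}

\title{Nonsmooth vector optimization problems: generic linear perturbations and an asymptotically sharp bound for the Hausdorff dimension of efficient sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study vector optimization problems with $p$ objectives in finitely many variables. For generic smooth data, the efficient set has dimension at most $p-1$. We show that this law survives, up to a logarithmic term, when all regularity is dropped. For $p\geqq 3$, arbitrary objective functions and an arbitrary feasible set, the set of local weak efficient solutions has Hausdorff dimension at most $p-1+2\log_2(p-1)$ after almost every linear perturbation of the $p$ objectives. The bound does not depend on the number of variables, and its leading term is optimal. It holds for the larger set of points satisfying a second-order necessary condition which needs no constraint qualification. If the Kakeya maximal function conjecture is true in $\R^p$, then the bound $p+1$ holds. An example shows that the corresponding estimate for covering numbers at a prescribed scale is false.
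\end{abstract}

\section{Introduction}

This paper deals with the size of the solution set of the vector optimization problem
\begin{align*}
&\text{min}\ f(x)+Ax \tag{VP$_A$}\label{VP}\\
&\text{subject to}\ \ x\in Q_0:=\{x\in\R^n\,:\,g(x)\leqq 0\},
\end{align*}
where $f:=(f_i)$, $i\in I:=\{1,\ldots,p\}$, $p\geqq2$, and $g$ are vector-valued functions on $\R^n$, and the matrix $A\in\R^{p\times n}$ is a perturbation parameter. The case we have in mind is that of locally Lipschitz data, but no assumption on $f$ or $g$ will be used. In particular, $Q_0$ may be any subset of $\R^n$.

For smooth problems the picture is classical. In the unconstrained case, a local weak efficient solution satisfies the Karush--Kuhn--Tucker $(KKT)$ equation
\begin{equation}\label{KKT}
\sum_{i=1}^p\lambda_i\big(\nabla f_i(x)+A_i\big)=0,\qquad \lambda\geqq0,\quad \sum_{i=1}^p\lambda_i=1,
\end{equation}
where $A_i$ is the $i$th row of $A$. Since $\lambda$ has $p-1$ degrees of freedom, one expects a solution set of dimension $p-1$, however large $n$ may be. Results of this kind go back to Smale \cite{Smale}, Wan \cite{Wan} and de Melo \cite{deMelo}; see also \cite{Gebken,Lovison}. Hamada and Ichiki \cite{Hamada} described the efficient set of smooth strongly convex problems under almost every linear perturbation. This dimension count is what makes it reasonable to approximate a whole efficient set in a space of many variables.

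For locally Lipschitz data, \eqref{KKT} is replaced by conditions on generalized derivatives. Xiao, Tuyen, Yao and Wen \cite{XTYW} obtained first- and second-order $KKT$ conditions for local weak and Geoffrion properly efficient solutions under a weak regularity condition of Abadie type. The purpose of such conditions is to discard nonoptimal points, and so one would like to know how many points are left by a good second-order test. The count made above gives no answer. Indeed, there are Lipschitz problems in which every point of $\R^n$ passes the tests of \cite{XTYW} for all small $A$; see Example~\ref{ex-clarke}.

Related questions have been studied in other fields. For problems with binary variables, Moitra and O'Donnell \cite{Moitra} and Brunsch and R\"oglin \cite{Brunsch} bounded the expected number of efficient solutions under random linear objectives. For convex bodies, the study of the points sent to the boundary of a generic projection goes back at least to Ewald, Larman and Rogers \cite{ELR}. For general compact sets, the nearest problem is that of visible parts, where the set to be measured also depends on the direction of projection. There the dimension predicted by the smooth case is wrong, as Orponen \cite{Orponen} has recently shown; see \cite{He} for the sharp bound in $\R^d$, deduced from the planar bound of Orponen and Rutar. Those results concern projections with a one-dimensional kernel, whereas the kernel here has arbitrary dimension.

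Our aim is to show that the smooth dimension count is asymptotically correct for all problems \eqref{VP}. A short monotonicity argument gives the bound $2(p-1)$ for almost every $A$ (Proposition~\ref{prop-easy}). If the efficient set is covered by balls of one prescribed radius, the factor $2$ cannot be lowered independently of $n$ (Example~\ref{ex-box}). Our main result, Theorem~\ref{main}, is that this factor disappears for the Hausdorff dimension: for $p\geqq3$ and almost every $A$,
\begin{equation}\label{intro-bound}
\dimH\{\text{local weak efficient solutions of \eqref{VP}}\}\leqq p-1+2\log_2(p-1).
\end{equation}
Quadratic problems attain $p-1$, so the leading term is optimal. To our knowledge, no bound of the form $(1+o(1))p$ was known, even for unconstrained Lipschitz problems.

The proof looks at the feasible points whose outcomes almost coincide with that of a given solution. We enclose the solution in a cube in which these points form a $k$-dimensional set. When $A$ varies by matrices of rank at most $k$, they trace out pieces of $k$-planes in many directions. By an inequality of Kakeya type, these pieces occupy much room once $k$ is about $\log_2p$. Monotonicity limits the total room available, and hence the number of cubes. The two main tools are known: Minty's change of variables \cite{Minty}, and Bourgain's induction on the dimension of the planes \cite{Bourgain} (see also Oberlin \cite{Oberlin}). We prove both in the form we need. What is new is the reduction of the optimization problem to them.

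The paper is arranged as follows. Section~\ref{sec-pre} contains notation and two lemmas on dyadic cubes. In Section~\ref{sec-second} we formulate the second-order necessary condition and derive a monotonicity estimate from it. Section~\ref{sec-kakeya} is devoted to the inequality of Kakeya type. The main theorem, its consequences and examples are given in Section~\ref{sec-main}. Section~\ref{sec-end} states what remains open.

\section{Preliminaries}\label{sec-pre}

Throughout the paper,
$$m:=p-1.$$
We write $\|\cdot\|$ for the Euclidean norm and for the associated operator norm, $\mathbb{B}(u,\delta)$ for a closed ball, and $|\cdot|$ for Lebesgue measure. ``Almost every'' refers to Lebesgue measure. For $z,z'\in\R^p$, the relation $z<z'$ means that $z_i<z_i'$ for all $i\in I$. We put $f^A(x):=f(x)+Ax$.

\begin{definition}
A point $\bar x\in Q_0$ is a \emph{local weak efficient solution} of \eqref{VP} iff it has a neighborhood $U$ such that no $x\in U\cap Q_0$ satisfies $f^A(x)<f^A(\bar x)$.
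\end{definition}

Local efficient solutions and local Geoffrion properly efficient solutions \cite{Geoffrion} are local weak efficient solutions, so our upper bounds apply to them as well.

We denote by $\mathcal H^s$ the $s$-dimensional Hausdorff measure and by $\dimH$ the Hausdorff dimension. For $1\leqq k\leqq n$, a \emph{random frame} is the matrix $\Phi\in\R^{k\times n}$ formed by the first $k$ rows of a Haar distributed orthogonal matrix. Thus $\Phi\Phi^T$ is the identity. The symbols $\mathbb P$ and $\mathbb E$ refer to this distribution. We use the following standard facts; see \cite[Chapters 3, 4 and 8]{Mattila}.
\begin{enumerate}[(F1)]
\item The Hausdorff dimension of a countable union is the supremum of the dimensions.
\item (Frostman's lemma) If $E\subset\R^n$ is compact and $\mathcal H^s(E)>0$, then $E$ carries a nonzero finite Borel measure $\mu$ with $\mu(\mathbb B(x,\delta))\leqq\delta^s$ for all $x$ and $\delta>0$.
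\item $\mathbb P(\|\Phi u\|\leqq\delta)\leqq C(n)(\delta/\|u\|)^k$ for all $u\neq0$ and $\delta>0$.
\end{enumerate}

We work at the scale
$$r:=2^{-N},\qquad N=1,2,\ldots.$$
The notation $\alpha\lesssim\alpha'$ means $\alpha\leqq C\alpha'$, and $\alpha\lessapprox\alpha'$ means $\alpha\leqq CN^C\alpha'$. Here $C$ depends only on the dimensions and on parameters which are fixed in the argument, and never on $N$.

Let $\mathcal D$ be the family of half-open dyadic cubes $K\subset\R^n$ whose side $\ell(K)$ lies in $[r^2,r]$. There are $N+1$ possible sides. For a bounded set $X\subset\R^n$, let $\mathcal N(X)$ be the number of dyadic cubes of side $r$ which meet $X$.

\begin{definition}\label{def-full}
Fix an integer $1\leqq k\leqq n$, a finite set $X\subset\R^n$ and a cube $K\in\mathcal D$. Let $c(X,K)$ be the minimum of $\sum\ell(K')^k$ over all covers of $X\cap K$ by cubes $K'\in\mathcal D$ contained in $K$. We say that:
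\begin{enumerate}[(i)]
\item $K$ is \emph{$X$-full} iff $c(X,K)=\ell(K)^k$.
\item $K$ is \emph{$X$-exposed} iff $K$ meets $X$ and no cube of $\mathcal D$ strictly containing $K$ is $X$-full.
\end{enumerate}
\end{definition}

A cube of side $r^2$ is $X$-full iff it meets $X$. If $X\subset X'$, then each $X$-full cube is $X'$-full. For $\ell(K)>r^2$, we have
\begin{equation}\label{recursion}
c(X,K)=\min\Big\{\ell(K)^k,\ \sum_{K'\text{ child of }K}c(X,K')\Big\}.
\end{equation}

\begin{lemma}\label{lem-exposed}
The number of $X$-exposed cubes is at most $(N+1)r^{-k}\mathcal N(X)$.
\end{lemma}

\begin{proof}
Let $K$ have side $r$. By \eqref{recursion}, $c(X,K)$ is the sum of $\ell(K')^k$ over the maximal $X$-full cubes $K'\subset K$. Each term is at least $r^{2k}$ and the sum is at most $r^k$. Hence there are at most $r^{-k}\mathcal N(X)$ maximal $X$-full cubes in all. An $X$-exposed cube contains a point of $X$, and it must contain the maximal $X$-full cube through that point. Since a cube of $\mathcal D$ lies in at most $N+1$ cubes of $\mathcal D$, the assertion follows.
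\end{proof}

The next lemma is a discrete form of the Marstrand--Mattila projection theorem, with the usual energy proof; cf.\ \cite[Chapter 9]{Mattila}.

\begin{lemma}\label{lem-proj}
There is $c_0=c_0(n)\in(0,1]$ with the following property. If $K$ is $X$-full, then, with probability at least $1/2$,
\begin{equation}\label{bigproj}
\big|\Phi(X\cap K)+\mathbb B(0,r^2)\big|\geqq c_0\,\ell(K)^k/N.
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho:=\ell(K)$ and give $K$ the mass $\rho^k=c(X,K)$. Successively divide the mass of each cube among its children $K'$ in proportion to $c(X,K')$. By \eqref{recursion}, each $K'$ receives at most $c(X,K')\leqq\ell(K')^k$. Place the mass of each cube of side $r^2$ at a point of $X$ in that cube. This gives a measure $\nu$ on $X\cap K$ of total mass $\rho^k$ such that $\nu(\mathbb B(x,\delta))\lesssim\delta^k$ for all $\delta\geqq r^2$.

By (F3) and a decomposition into $O(N)$ dyadic annuli,
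$$\mathbb E\,(\nu\times\nu)\{(x,x')\,:\,\|\Phi(x-x')\|\leqq2r^2\}\lesssim\iint\min\Big\{1,\frac{r^{2k}}{\|x-x'\|^k}\Big\}\,d\nu\,d\nu\lesssim N\rho^kr^{2k}.$$
With probability at least $1/2$, the quantity under the expectation is at most twice its mean. For such $\Phi$, the function $\varphi(t):=\nu\{x:\|\Phi x-t\|\leqq r^2\}$ on $\R^k$ satisfies
$$\int\varphi\gtrsim\rho^kr^{2k},\qquad\int\varphi^2\lesssim N\rho^kr^{4k}.$$
By the Cauchy--Schwarz inequality, $|\{\varphi>0\}|\gtrsim\rho^k/N$, as required.
\end{proof}

\section{Second-order necessary condition and monotonicity}\label{sec-second}

\begin{definition}\label{def-prox}
A point $\bar x\in Q_0$ is \emph{proximally efficient} for \eqref{VP} iff there exist $\sigma\geqq0$ and a neighborhood $U$ of $\bar x$ such that
\begin{equation}\label{prox}
\max_{i\in I}\big[f^A_i(x)-f^A_i(\bar x)\big]\geqq-\sigma\|x-\bar x\|^2,\qquad\forall x\in U\cap Q_0.
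\end{equation}
The set of these points is denoted by $\mathcal P(A)$.
\end{definition}

A local weak efficient solution satisfies \eqref{prox} with $\sigma=0$. Thus \eqref{prox} is a second-order necessary condition which holds without any constraint qualification. If $Q_0=\R^n$ and $f$ is of class $C^{1,1}$, then Taylor's formula and Gordan's theorem show that $\mathcal P(A)$ is exactly the set of points satisfying \eqref{KKT}.

It is convenient to pass to a compact model. Let $S\subset\R^n\times\R^m\times\R$ be a nonempty compact set, with points written as $\omega=(x,y,h)$, $\omega'=(x',y',h')$, and so on. For $a\in\R^n$ and $B\in\R^{m\times n}$, put
$$h_a(\omega):=h+\langle a,x\rangle,\qquad y_B(\omega):=y+Bx.$$
Given $\sigma\geqq0$, let $E(a,B)$ be the set of $x$-components of those $\omega\in S$ for which
\begin{equation}\label{model}
h_a(\omega')-h_a(\omega)+\|y_B(\omega')-y_B(\omega)\|\geqq-\sigma\|x'-x\|^2,\qquad\forall\omega'\in S.
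\end{equation}
This set is compact.

\begin{lemma}\label{lem-reduction}
Let $s\geqq0$. Suppose that, for every $S$ and $\sigma$, we have $\dimH E(a,B)\leqq s$ for almost every $(a,B)$. Then, for every $f$ and $Q_0$, we have $\dimH\mathcal P(A)\leqq s$ for almost every $A$.
\end{lemma}

\begin{proof}
Let $a:=A_p$ and let $B$ have the rows $A_i-A_p$, $i<p$. The map $A\mapsto(a,B)$ is a linear isomorphism. For an open ball $U$ with rational center and radius and for $\sigma\in\mathbb N$, let $S$ be the closure of
$$\big\{\big(x,(f_i(x)-f_p(x))_{i<p},f_p(x)\big)\,:\,x\in U\cap Q_0,\ \|f(x)\|\leqq\sigma\big\}.$$
Every $z\in\R^p$ satisfies $\max_iz_i\leqq z_p+\|(z_i-z_p)_{i<p}\|$. Hence each point of $\mathcal P(A)$ belongs to $E(a,B)$ for one of these countably many pairs $(S,\sigma)$. It remains to apply (F1).
\end{proof}

From now on, we fix $S$, $\sigma$ and a number $R\geqq\max\{1,\sigma\}$ with $S\subset\mathbb B(0,R)$. As $R$ may be taken arbitrarily large, it suffices to study $E(a,B)$ for $\|a\|\leqq R$ and $\|B\|\leqq R$. Constants may depend on $R$. When the notions of Section~\ref{sec-pre} are applied to a subset of $S$, they refer to the set of its $x$-components.

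Form a finite set $S_N\subset S$ by choosing one point of $S$ in each dyadic cube of $\R^{n+m+1}$ of side $r^2$ which meets $S$. Both sides of \eqref{model} are Lipschitz in $\omega$ on bounded sets. So there is a constant $c_1\geqq1$ such that, whenever a point satisfies \eqref{model}, the point $\omega\in S_N$ in the same cube satisfies
\begin{equation}\label{almost}
h_a(\omega')-h_a(\omega)+\|y_B(\omega')-y_B(\omega)\|\geqq-c_1r^2-\sigma\|x'-x\|^2,\qquad\forall\omega'\in S_N.
\end{equation}
We call the points $\omega\in S_N$ satisfying \eqref{almost} \emph{almost minimal} for $(a,B)$. Thus every point of $E(a,B)$ lies in the same dyadic cube of side $r^2$ as the $x$-component of an almost minimal point. Since $S_N$ is finite, all sets and functions constructed from it below depend on the parameters in a Borel way.

\begin{lemma}\label{lem-minty}
Let $Z\subset S_N$ and $r^2\leqq\eta\lessapprox r^2$. Put
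\begin{equation}\label{low}
Z(a):=\big\{\omega\in Z\,:\,h_a(\omega')-h_a(\omega)\geqq-\eta-2\sigma\|x'-x\|^2,\ \ \forall\omega'\in Z\big\}.
\end{equation}
Then, uniformly in $Z$,
$$\int_{\|a\|\leqq R}\mathcal N(Z(a))\,da\lessapprox1.$$
\end{lemma}

\begin{proof}
Let $\omega\in Z(a)$ and $\omega'\in Z(a')$. Adding the two defining inequalities, we get
$$\langle a'-a,x'-x\rangle\leqq2\eta+4\sigma\|x'-x\|^2.$$
Following Minty \cite{Minty}, put $w:=a-(4\sigma+1)x$ and $w':=a'-(4\sigma+1)x'$. Then $\|x'-x\|^2\leqq2\eta+\|w'-w\|\,\|x'-x\|$. Hence
$$\|x'-x\|+\|a'-a\|\lesssim\|w'-w\|+\sqrt\eta.$$
Divide the pairs $(\omega,a)$ with $\omega\in Z(a)$ and $\|a\|\leqq R$ into $O(r^{-n})$ classes, according to the dyadic cube of side $r$ containing $w$. Within a class, both $x$ and $a$ range over sets of diameter $\lessapprox r$. So a class contributes $\lessapprox1$ cubes, and only for $a$ in a set of measure $\lessapprox r^n$. Summing over the classes completes the proof.
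\end{proof}

Monotonicity alone gives the following preliminary bound.

\begin{proposition}\label{prop-easy}
For almost every $(a,B)$, we have $\dimH E(a,B)\leqq2m$.
\end{proposition}

\begin{proof}
Fix $B$. Divide $S_N$ into $O(r^{-2m})$ sets $Z$, according to the dyadic cube of side $r^2$ in $\R^m$ which contains $y_B(\omega)$. An almost minimal point of $Z$ belongs to $Z(a)$, with $\eta:=(c_1+\sqrt m)r^2$. Thus $\mathcal N(E(a,B))\leqq\sum_Z\mathcal N(Z(a))$. By Lemma~\ref{lem-minty} and Fatou's lemma, for each $\varepsilon>0$ and almost every $(a,B)$,
$$\liminf_{N\to\infty}r^{2m+\varepsilon}\mathcal N(E(a,B))=0.$$
This implies that $\mathcal H^{2m+\varepsilon}(E(a,B))=0$.
\end{proof}

In this proof, $B$ was never varied. The improvement to \eqref{intro-bound} comes from varying $B$.

\section{An inequality of Kakeya type}\label{sec-kakeya}

Let $\mathcal M_k:=[0,1]^{m\times k}$. We regard $M\in\mathcal M_k$ as the direction of the $k$-planes $\{(t,u+Mt):t\in\R^k\}$ in $\R^k\times\R^m$.

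\begin{definition}\label{def-K}
Let $k\geqq1$ and $\beta\geqq0$. We say that \emph{condition $(K_{k,\beta})$} holds iff there is $C>0$ with the following property. Let $\delta,\lambda\in(0,1]$, let $W\subset\R^k\times\R^m$ be compact and let $D\subset\mathcal M_k$ be a Borel set. Suppose that for each $M\in D$ there is $u\in\R^m$ such that
$$\big|\{t\in[-1,1]^k\,:\,\{t\}\times\mathbb B(u+Mt,\delta)\subset W\}\big|\geqq\lambda.$$
Then $|W|\geqq C^{-1}\lambda^C\delta^\beta|D|$.
\end{definition}

The next result is a simple form of Bourgain's estimate for $k$-planes \cite{Bourgain,Oberlin}. Each additional dimension of the planes halves the loss in $\delta$.

\begin{proposition}\label{prop-kakeya}
For every $k\geqq1$, condition $(K_{k,\beta})$ holds with $\beta=m/2^k$.
\end{proposition}

\begin{proof}
For a bounded Borel set $W\subset\R^k\times\R^m$ and $\lambda\in(0,1]$, put
$$U_\lambda(W,M):=\big\{u\in\R^m\,:\,|\{t\in[-1,1]^k:(t,u+Mt)\in W\}|\geqq\lambda\big\}.$$
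We claim that, for some $C=C(k,m)$,
\begin{equation}\label{mixed}
\int_{\mathcal M_k}|U_\lambda(W,M)|^{2^{-k}}\,dM\leqq C\lambda^{-C}|W|.
\end{equation}
In the situation of Definition~\ref{def-K}, the set $U_\lambda(W,M)$ contains a ball of radius $\delta$ for each $M\in D$. So \eqref{mixed} implies the proposition.

We argue by induction on $k$. For $k=0$, the spaces $\R^0$ and $\mathcal M_0$ are points of measure one, $U_\lambda(W,M)=W$, and \eqref{mixed} is clear. Let $k\geqq1$ and $\theta:=2^{-(k-1)}$. Write $t=(\tau,t')$ with $\tau\in\R$, and $M=(b,M')$ with $b\in[0,1]^m$. Put $W_\tau:=\{(t',u):(\tau,t',u)\in W\}$. For fixed $M'$, put
$$V_\tau:=U_{\lambda/4}(W_\tau,M'),\qquad L:=\{(u,b)\,:\,b\in[0,1]^m,\ u\in U_\lambda(W,(b,M'))\}.$$
The set $L$ is bounded.

Let $(u,b)\in L$. By Fubini's theorem, the set of $\tau\in[-1,1]$ with $u+\tau b\in V_\tau$ has measure at least $\lambda_1:=\lambda/2^k$. The pairs $(\tau,\tau')$ from this set with $|\tau-\tau'|\geqq\lambda_1/4$ therefore have measure at least $\lambda_1^2/2$.

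On the other hand, fix $\tau,\tau'$ with $|\tau-\tau'|\geqq\lambda_1/4$. The map $(u,b)\mapsto(u+\tau b,u+\tau'b)$ multiplies measure by $|\tau-\tau'|^m$. Hence the points of $L$ sent into $V_\tau\times V_{\tau'}$ have measure at most
$$\min\big\{|L|,\ (4/\lambda_1)^m|V_\tau||V_{\tau'}|\big\}\leqq|L|^{1-\theta}(4/\lambda_1)^{m\theta}|V_\tau|^\theta|V_{\tau'}|^\theta.$$
Integrating over $(\tau,\tau')$ and comparing the two estimates, we obtain
$$\frac{\lambda_1^2}{2}|L|^\theta\leqq(4/\lambda_1)^{m\theta}\Big(\int_{-1}^1|V_\tau|^\theta\,d\tau\Big)^2.$$
From this and Jensen's inequality,
$$\int_{[0,1]^m}|U_\lambda(W,(b,M'))|^{\theta/2}\,db\leqq|L|^{\theta/2}\lesssim\lambda^{-m-1}\int_{-1}^1|U_{\lambda/4}(W_\tau,M')|^\theta\,d\tau.$$
Now integrate over $M'$ and apply the induction hypothesis to each $W_\tau$. Since $\int|W_\tau|\,d\tau=|W|$, we get \eqref{mixed}.
\end{proof}

\begin{remark}\label{rem-kakeya}
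For a function $\varphi$ on $\R^p$ and a unit vector $e$, let $\varphi^*_\delta(e)$ be the supremum of the averages of $|\varphi|$ over tubes of length $1$ and radius $\delta$ parallel to $e$. The \emph{Kakeya maximal function conjecture} in $\R^p$ asserts that
$$\|\varphi^*_\delta\|_{L^p(\mathbb S^{p-1})}\leqq C_\varepsilon\delta^{-\varepsilon}\|\varphi\|_{L^p(\R^p)},\qquad\forall\varepsilon>0,\ \delta\in(0,1].$$
It implies $(K_{1,\beta})$ for every $\beta>0$. Indeed, let $\varphi$ be the indicator function of $W$. Then $\varphi^*_\delta\gtrsim\lambda$ in the direction of $(1,M)$ for each $M\in D$, so that $\lambda^p|D|\lesssim\delta^{-p\varepsilon}|W|$.
\end{remark}

\section{Hausdorff dimension of efficient sets}\label{sec-main}

The following proposition is the core of the paper.

\begin{proposition}\label{prop-core}
Let $k\geqq1$ and suppose that condition $(K_{k,\beta})$ holds. Then
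$$\dimH E(a,B)\leqq m+2k+\beta$$
for almost every $(a,B)$.
\end{proposition}

\begin{proof}
We may assume that $k\leqq n$, since otherwise the bound exceeds $n$. Fix $\varepsilon>0$ and put $s:=m+2k+\beta+\varepsilon$.

\medskip
\noindent\textbf{Step 1.} \emph{We attach a set $W_K\subset\R^k\times\R^m$ to each cube $K\in\mathcal D$ and bound the total measure of these sets.}

Let $\Phi$ be a frame and let $\Pi:=\mathrm{Id}-\Phi^T\Phi$, so that $\Phi\Pi=0$. For $\|B\|\leqq R':=R+\sqrt{mk}$, define
\begin{equation}\label{defH}
H(\omega):=(\Phi x,\ y+B\Pi x)=\big(\Phi x,\ y_B(\omega)-B\Phi^T\Phi x\big).
\end{equation}
By a \emph{cell} we mean a dyadic cube $\gamma\subset\R^k\times\R^m$ of side $r^2$. Put $Z_\gamma:=S_N\cap H^{-1}(\gamma)$. There are $O(r^{-2(k+m)})$ cells with $Z_\gamma\neq\emptyset$. By \eqref{defH}, there is a constant $c_2\geqq1$ such that, if $\|B\|\leqq R$, then
\begin{equation}\label{cellwidth}
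\|y_B(\omega')-y_B(\omega'')\|\leqq(c_2-1)r^2,\qquad\forall\omega',\omega''\in Z_\gamma.
\end{equation}
Define $Z_\gamma(a)$ by \eqref{low}, with
$$\eta:=\big(c_1+(2N+1)c_2+2n\sigma\big)r^2.$$
The nonempty sets of the form
$$F=\{\omega\in Z_\gamma(a)\,:\,ir^2\leqq h_a(\omega)<(i+1)r^2\},\qquad i\in\mathbb Z,$$
are called the \emph{fibers} over $\gamma$. If the $x$-components of two points of $Z_\gamma(a)$ lie in one cube of side $r$, then their values of $h_a$ differ by at most $\eta+2n\sigma r^2$. So such a cube meets $O(N)$ fibers over $\gamma$, and
\begin{equation}\label{fibersum}
\sum_{F\text{ over }\gamma}\mathcal N(F)\lessapprox\mathcal N(Z_\gamma(a)).
\end{equation}

Call a pair $(K,\gamma)$ \emph{admissible} iff $K$ is $F$-exposed for some fiber $F$ over $\gamma$. Let $\gamma^*$ be the closed neighborhood of $\gamma$ of radius $(Nc_2+R+2)r^2$, and put
$$W_K:=\bigcup\{\gamma^*\,:\,(K,\gamma)\text{ is admissible}\}.$$
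By Lemma~\ref{lem-exposed} and \eqref{fibersum}, a cell $\gamma$ belongs to $\lessapprox r^{-k}\mathcal N(Z_\gamma(a))$ admissible pairs. Moreover, $|\gamma^*|\lessapprox r^{2(k+m)}$. Applying Lemma~\ref{lem-minty} to each $Z_\gamma$ and summing over the cells, we obtain
\begin{equation}\label{room}
\int_{\|a\|\leqq R}\ \sum_{K\in\mathcal D}|W_K|\,da\lessapprox r^{-k},
\end{equation}
uniformly in $B$ and $\Phi$.

The sets $W_K$ depend on $B$ only through $B\Pi$. Hence they do not change when $B$ is replaced by $B+M\Phi$ with $M\in\R^{m\times k}$.

\medskip
\noindent\textbf{Step 2.} \emph{We choose a cube around each almost minimal point.}

Let $\|a\|\leqq R$, $\|B\|\leqq R$, and let $\omega=(x,y,h)$ be almost minimal for $(a,B)$. For $j=0,\ldots,N+1$, put
$$T_j:=\big\{\omega'\in S_N\,:\,\|y_B(\omega')-y_B(\omega)\|+|h_a(\omega')-h_a(\omega)|\leqq jc_2r^2\big\}.$$
Let $K_j$ be the largest $T_j$-full cube of $\mathcal D$ containing $x$. It exists because $\omega\in T_j$. We have $K_0\subset K_1\subset\cdots\subset K_{N+1}$, and there are only $N+1$ possible sides. So there is a least $j\leqq N$ with $K_j=K_{j+1}$. For this $j$, put
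$$K(\omega):=K_j,\qquad T(\omega):=\{\omega'\in T_j\,:\,x'\in K(\omega)\}.$$
These objects do not depend on $\Phi$, and $K(\omega)$ is $T(\omega)$-full.

We claim that, for every frame $\Phi$ and every $\omega'\in T(\omega)$, the pair $(K(\omega),\gamma)$ is admissible, where $\gamma$ is the cell containing $H(\omega')$.

First we show that $\omega'\in Z_\gamma(a)$. Let $\omega''\in Z_\gamma$. By \eqref{cellwidth}, $\|y_B(\omega'')-y_B(\omega)\|\leqq(N+1)c_2r^2$. Hence \eqref{almost} gives
$$h_a(\omega'')-h_a(\omega)\geqq-\big(c_1+(N+1)c_2\big)r^2-\sigma\|x''-x\|^2.$$
We also have $h_a(\omega')-h_a(\omega)\leqq Nc_2r^2$. Since $x,x'\in K(\omega)$, we have $\|x''-x\|^2\leqq2\|x''-x'\|^2+2nr^2$. Thus,
$$h_a(\omega'')-h_a(\omega')\geqq-\eta-2\sigma\|x''-x'\|^2,$$
that is, $\omega'\in Z_\gamma(a)$.

Let $F$ be the fiber over $\gamma$ containing $\omega'$. By \eqref{cellwidth} and the definition of a fiber, $F\subset T_{j+1}$. A cube of $\mathcal D$ strictly containing $K(\omega)=K_{j+1}$ is not $T_{j+1}$-full, and so it is not $F$-full. Since $x'\in K(\omega)$, the cube $K(\omega)$ is $F$-exposed. This proves the claim.

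Now let $\omega'\in T(\omega)$ and $\|t-\Phi x'\|\leqq r^2$. By \eqref{defH}, every point of $\{t\}\times\mathbb B(y_B(\omega)-B\Phi^Tt,r^2)$ is within $(Nc_2+R+2)r^2$ of $H(\omega')$. Therefore, the claim yields
\begin{equation}\label{plane}
\{t\}\times\mathbb B\big(y_B(\omega)-B\Phi^Tt,\ r^2\big)\subset W_{K(\omega)},\qquad\forall t\in\Phi(T(\omega))+\mathbb B(0,r^2).
\end{equation}

Let $\mathcal G(a,B,\Phi)$ be the set of cubes $K(\omega)$, where $\omega$ runs over the almost minimal points for which
\begin{equation}\label{good}
\big|\Phi(T(\omega))+\mathbb B(0,r^2)\big|\geqq c_0\,\ell(K(\omega))^k/N.
\end{equation}
Each cube is counted once. For $\|B\|>R$, put $\mathcal G(a,B,\Phi):=\emptyset$. By Lemma~\ref{lem-proj}, for $\|a\|,\|B\|\leqq R$,
\begin{equation}\label{cover}
\mathbb P\big(x\text{ lies in a cube of }\mathcal G(a,B,\Phi)\big)\geqq\tfrac12,\qquad\forall x\in E(a,B).
\end{equation}

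\medskip
\noindent\textbf{Step 3.} \emph{If a cube is chosen for many matrices $B$, then its set $W_K$ is large.}

Fix $a$, $\Phi$, a matrix $B_0$ with $\|B_0\|\leqq R'$, and a cube $K\in\mathcal D$. Put $\rho:=\ell(K)$ and
$$D_K:=\{M\in\mathcal M_k\,:\,K\in\mathcal G(a,B_0+M\Phi,\Phi)\}.$$
By Step 1, the set $W_K$ is the same for all the matrices $B=B_0+M\Phi$. For these matrices, $B\Phi^T=B_0\Phi^T+M$.

Choose $t_0\in\Phi(K)$, put $\kappa:=\sqrt n+1$, and let $W$ be the image of $W_K$ under the affine map
$$(t,u)\mapsto\frac1{\kappa\rho}\big(t-t_0,\ -u-B_0\Phi^Tt\big).$$
This map multiplies measure by $(\kappa\rho)^{-k-m}$. It sends the plane $u=y_B(\omega)-B\Phi^Tt$ to a plane of direction $M$. It also sends the values of $t$ occurring in \eqref{plane} into $[-1,1]^k$. By \eqref{plane} and \eqref{good}, the sets $W$ and $D_K$ satisfy the hypothesis of Definition~\ref{def-K} with
$$\lambda=\frac{c_0}{\kappa^kN},\qquad\delta=\frac{r^2}{\kappa\rho}.$$
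Since $r^2\leqq\rho\leqq r$, we have $\rho/\kappa\leqq\delta\leqq1$. Hence condition $(K_{k,\beta})$ gives $\rho^{m+k+\beta}|D_K|\lessapprox|W_K|$. Using $\rho\leqq r$ once more, we get
\begin{equation}\label{large}
\ell(K)^s|D_K|\lessapprox r^{k+\varepsilon}|W_K|.
\end{equation}

\medskip
\noindent\textbf{Step 4.} \emph{Conclusion.}

Put
$$G_N(a,B,\Phi):=\sum_{K\in\mathcal G(a,B,\Phi)}\ell(K)^s.$$
This function vanishes for $\|B\|>R$. Also, $|\mathcal M_k|=1$ and $\|M\Phi\|\leqq\sqrt{mk}$ for $M\in\mathcal M_k$. By the translation invariance of Lebesgue measure, \eqref{large} and \eqref{room},
\begin{align*}
\int_{\|a\|\leqq R}\int_{\|B\|\leqq R}G_N(a,B,\Phi)\,dB\,da
&=\int_{\|B_0\|\leqq R'}\int_{\|a\|\leqq R}\int_{\mathcal M_k}G_N(a,B_0+M\Phi,\Phi)\,dM\,da\,dB_0\\
&=\int_{\|B_0\|\leqq R'}\int_{\|a\|\leqq R}\ \sum_{K\in\mathcal D}\ell(K)^s|D_K|\,da\,dB_0\ \lessapprox\ r^\varepsilon,
\end{align*}
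uniformly in $\Phi$. Since $N^C2^{-\varepsilon N}\to0$, Fatou's lemma shows that
\begin{equation}\label{liminf}
\liminf_{N\to\infty}\mathbb E\,G_N(a,B,\Phi)=0
\end{equation}
for almost every $(a,B)$ with $\|a\|,\|B\|\leqq R$.

Fix such a pair and suppose that $\mathcal H^s(E(a,B))>0$. Let $\mu$ be the measure given by (F2). Integrating \eqref{cover} with respect to $\mu$, we obtain
$$0<\tfrac12\mu(E(a,B))\leqq\mathbb E\sum_{K\in\mathcal G(a,B,\Phi)}\mu(K)\lesssim\mathbb E\,G_N(a,B,\Phi)$$
for all $N$, contrary to \eqref{liminf}. Thus $\dimH E(a,B)\leqq s$. Letting $\varepsilon\to0$ and $R\to\infty$ along sequences completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $p\geqq2$, let $f\colon\R^n\to\R^p$ be any function and let $Q_0\subset\R^n$ be any set. Then, for almost every $A\in\R^{p\times n}$,
\begin{equation}\label{mainbound}
\dimH\mathcal P(A)\leqq p-1+\min_{k=0,1,2,\ldots}\Big(2k+\frac{p-1}{2^k}\Big).
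\end{equation}
In particular, if $p\geqq3$, then for almost every $A$ the set of local weak efficient solutions of \eqref{VP} has Hausdorff dimension at most
$$p-1+2\log_2(p-1).$$
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-reduction}, it suffices to bound $\dimH E(a,B)$. The bound for $k=0$ is Proposition~\ref{prop-easy}. For $k\geqq1$, it follows from Propositions~\ref{prop-kakeya} and~\ref{prop-core}.

If $m\geqq2$, choose $k\geqq0$ such that $\theta:=m/2^k\in[2,4]$. By concavity, $\theta\leqq2\log_2\theta$ on this interval. Hence $2k+\theta\leqq2\log_2m$.
\end{proof}

Using Remark~\ref{rem-kakeya} in place of Proposition~\ref{prop-kakeya}, with $k=1$ and $\beta\to0$, we obtain a conditional improvement.

\begin{corollary}\label{cor-cond}
Suppose that the Kakeya maximal function conjecture is true in $\R^p$. Then, for every $n$, $f$ and $Q_0$, we have $\dimH\mathcal P(A)\leqq p+1$ for almost every $A$.
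\end{corollary}

The theorem also bounds the shadow boundary of an arbitrary set, at the points where the shadow can be touched from outside by a cone.

\begin{corollary}
Let $p\geqq3$ and $\Omega\subset\R^n$. For $A\in\R^{p\times n}$, let $\Omega_A$ be the set of $x\in\Omega$ for which there exist a nonempty open cone $\mathcal C\subset\R^p$ and $\delta>0$ such that $Ax+(\mathcal C\cap\mathbb B(0,\delta))$ does not meet $A(\Omega)$. Then
$$\dimH\Omega_A\leqq p-1+2\log_2(p-1)$$
for almost every $A$.
\end{corollary}

\begin{proof}
Every nonempty open cone contains $-P(\mathrm{int}\,\R^p_+)$ for some invertible rational matrix $P$. So each $x\in\Omega_A$ is a local weak efficient solution of the problem of minimizing $P^{-1}Ax$ over $\Omega$, for one of countably many $P$. The map $A\mapsto P^{-1}A$ preserves null sets. Now apply Theorem~\ref{main} with $f=0$, and then (F1).
\end{proof}

The first example shows that the leading term in Theorem~\ref{main} is optimal.

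\begin{example}\label{ex-smooth}
Let $n\geqq p-1$, $Q_0=\R^n$ and $f_i(x):=\|x\|^2$ for $i\in I$. Then $f^A_i(x)$ differs from $\|x+A_i/2\|^2$ by a constant. The efficient set is the convex hull of the points $-A_i/2$, which has dimension $p-1$ for almost every $A$.

Let $d(p)$ be the least number such that, for all $n$, $f$ and $Q_0$, the set of local weak efficient solutions has Hausdorff dimension at most $d(p)$ for almost every $A$. This example and Theorem~\ref{main} give
$$p-1\leqq d(p)\leqq p-1+2\log_2(p-1)\quad(p\geqq3),\qquad\text{and so}\qquad\lim_{p\to\infty}\frac{d(p)}{p-1}=1.$$
\end{example}

\begin{remark}
In the smooth theory, the dimension of the efficient set is bounded through the dimension of the set of $KKT$ points. For Lipschitz data, the conditions based on Clarke's derivative \cite{Clarke} cannot be used in this way. The next example, built on a classical function (see \cite{Rockafellar}), shows why.
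\end{remark}

\begin{example}\label{ex-clarke}
Let $\Theta\subset\R$ be a measurable set such that both $\Theta$ and its complement have positive measure in every interval. Put
$$\psi(\tau):=\int_0^\tau(2\cdot\mathbf 1_\Theta-1),\qquad f_i(x):=\sum_{j=1}^n\psi(x_j)\quad(i\in I),\qquad Q_0:=\R^n.$$
The Clarke subdifferential of $f_i$ equals $[-1,1]^n$ everywhere. If all entries of $A$ lie in $(-1,1)$, then
$$(f_i^A)^\circ(x,u)=\sum_{j=1}^n|u_j|+\langle A_i,u\rangle>0,\qquad\forall x\in\R^n,\ u\neq0.$$
Hence the systems in \cite[Theorems 4.1, 4.2 and 5.1]{XTYW} have no solution, at any point $x$. Every point of $\R^n$ thus satisfies those first- and second-order necessary conditions. In contrast, for almost every such $A$, condition \eqref{prox} holds only on a set whose dimension obeys \eqref{mainbound}.
\end{example}

\begin{remark}
The cubes selected in the proof of Proposition~\ref{prop-core} have sides ranging from $r^2$ to $r$, according to the point being covered. The last example shows that this freedom is essential.
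\end{remark}

\begin{example}\label{ex-box}
Let $n>m$ and write $x=(t,z)\in\R^{n-m}\times\R^m$. Put
$$f_i(x):=\|t\|^2+z_i\quad(i<p),\qquad f_p(x):=\|t\|^2-\sum_{i<p}z_i,$$
and let $\mathcal A$ be a sufficiently small ball about $0$ in $\R^{p\times n}$. We claim that, for each small $\rho>0$, there is a finite set $Q_0\subset[-1,1]^n$ such that the number of balls of radius $\rho$ needed to cover the efficient set, averaged over $A\in\mathcal A$, is
$$\gtrsim\rho^{-2mn/(n+m)}.$$
The exponent tends to $2(p-1)$ as $n\to\infty$.

For $A\in\mathcal A$ we can write
$$f^A(x)=\big(\|t-t_A\|^2-\|t_A\|^2\big)(1,\ldots,1)+\Lambda_A(z+b_At),$$
where the vector $t_A$ and the matrix $b_A$ are small, and $\max_i(\Lambda_Au)_i\geqq c\|u\|$ for a fixed $c>0$. Define $\delta$ by $\delta^{n+m}=\rho^n$. If $\|t-t_A\|\leqq\delta$ and $f^A(x')\leqq f^A(x)$ componentwise, then
$$\|t'-t_A\|^2+c\|z'-z+b_A(t'-t)\|\leqq\delta^2.$$
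The set of such $x'$ has measure $\lesssim\delta^{n-m}\delta^{2m}=\rho^n$.

Let $Q_0$ consist of $\lfloor c'\rho^{-n}\rfloor$ independent uniform points of $[-1,1]^n$, with $c'>0$ small. A given point satisfies $\|t-t_A\|\leqq\delta$ with probability $\gtrsim\delta^{n-m}$. Conditionally on this, with probability at least $1/2$ it is efficient and no other point lies within $2\rho$ of it. The expected number of such points is therefore $\gtrsim\rho^{-n}\delta^{n-m}=\rho^{-2mn/(n+m)}$ for each $A\in\mathcal A$. By Fubini's theorem, some realization of $Q_0$ has the claimed property.
\end{example}

\section{Concluding remarks}\label{sec-end}

We have shown that, for $p\geqq3$ and almost every linear perturbation of all the objectives, the local weak efficient solutions of any finite-dimensional vector optimization problem form a set of Hausdorff dimension at most $p-1+2\log_2(p-1)$. The same is true of all points passing the second-order test \eqref{prox}. No smoothness, convexity or constraint qualification is needed, and the worst-case dimension $d(p)$ is asymptotic to its smooth value $p-1$.

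We have not determined $d(p)$ exactly. The bound \eqref{mainbound} is smaller than $2(p-1)$ only for $p\geqq6$, and we do not know whether $d(p)-p$ is bounded. By Lemma~\ref{lem-reduction} and Proposition~\ref{prop-core}, it is bounded if condition $(K_{k,\beta})$ holds with $k$ and $\beta$ independent of $p$. The Kakeya maximal function conjecture would give $d(p)\leqq p+1$.

\end{document}
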